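# Cut-off measures for non-melonic random tensor models: bootstrap positivity up to the critical point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor bootstrap imposes positivity on moments which, in non-melonic models, are usually defined only by Feynman series. We consider $\mathrm U(N)^D$-invariant models with a real action, connected interactions, and rational scalings that admit a $1/N$-expansion. In the interior of the domain where the finitely many non-decaying orders of the free energy converge absolutely, we prove that all orders of all moments converge. They form the asymptotic expansion of a probability measure, namely the Gibbs weight restricted to an explicit invariant set. We characterize the models for which this domain is non-empty. For the sign of the couplings that counts graphs, its boundary is the threshold of a finite bootstrap problem with non-negative moments. For the enhanced $K_{3,3}$ model the domain is $|g|<0.01566\ldots$

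## 1. Introduction

Random tensors were proposed in [ADJ91] to generate higher-dimensional triangulations, and acquired a $1/N$-expansion in [Gur11]. Non-melonic interactions survive at large $N$ only when enhanced by suitable powers of $N$ [Bon16].

The positivity bootstrap for random matrices [Lin20] has recently been carried over to tensors [LT26, PPS26]. It combines the Schwinger–Dyson equations with the positive semidefiniteness of Gram matrices of moments. Pérez Sánchez [Pér26] adapted these matrices to non-melonic models, and showed that melonic moments of equal degree agree at large $N$ provided they converge. Smith [Smi26] identified their common value, coefficient by coefficient in the couplings.

These works leave open whether the moments of a non-melonic model exist and obey the constraints. The moments are defined by Feynman graphs, whereas positivity is a property of measures. For formal integrals it is asserted without proof in [PPS26, Rem. 3.1].

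The running example of [Pér26] shows the difficulty. Let $D=3$, let $\varrho$ be the partial trace of $TT^*$ over the third index, and let $\Gamma$ denote partial transposition. Then
$$K_{3,3}(T)=\operatorname{Tr}\big[(\varrho^\Gamma)^3\big].$$
This is positive on non-zero tensors of rank one. For $N\ge6$ one can also take $\varrho=1-\text{flip}$ on $\mathbb C^4\otimes\mathbb C^4$, which gives $15-27<0$. So for $N\ge 6$ the partition function diverges at every real $g\neq0$.

We show that a measure exists nevertheless. All our statements concern models with a real action, connected interactions, rational scalings and a $1/N$-expansion. Write the free energy as $\sum_{\chi\le D}N^\chi F_\chi(g)$. Call $g$ *subcritical* if it is interior to the domain of absolute convergence of the finitely many $F_\chi$ with $\chi\ge0$.

> **Theorem A** (informally stated). At subcritical couplings, every order in $1/N$ of the free energy and of every moment converges. For real subcritical couplings these orders form the asymptotic expansion of the Gibbs measure restricted to an explicit invariant set. This measure satisfies the Schwinger–Dyson equations up to errors smaller than any power of $N$.

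Subcritical couplings exist unless the model contains what we call a marginal scalar vertex (Proposition 3.4). This never happens for the standard scaling, or for the enhanced scaling of [CT16, FRV19].

> **Theorem B** (informally stated). Give the couplings the sign for which all Feynman graphs have positive weight, and add to the bootstrap the condition that all moments are non-negative. Truncate it at degree of order $(\log N)^2$, with a superpolynomially small tolerance. Below the critical surface it has, for all large $N$, a solution whose two-point function is polynomially bounded in $N$. Above that surface it does not.

> **Theorem C.** In the $K_{3,3}$ model with scaling $s=3$, the subcritical couplings are exactly those with
> $$|g|<g_c=\frac{y_c}{3(1+3y_c+y_c^2)^3}=0.01566\ldots,\qquad y_c=\frac{\sqrt{14}-3}5 .$$

The closest earlier results are of two kinds. Stable quartic tensor models were constructed uniformly in $N$ at small coupling [Gur14, DGR16]. Multi-matrix models with a norm cut-off were treated at small coupling in [GMS06, PS23]. Theorem A allows interactions of any degree, enhanced or unstable, and reaches the critical surface. On the combinatorial side, graphs of fixed degree were classified for the standard scaling in [GS16], and the leading graphs of the $K_{3,3}$ model are known from [BLR17].

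The proof has two parts. Section 3 counts graphs by gluing pieces to their mirror images, an operation used in [GJS25] to disprove factorization. Section 4 truncates the Polchinski flow [Pol84] and its associated diffusion [Föl85]. These are established tools of constructive field theory [BG20, BBD24]. Approximating a matrix ensemble in total variation by transformed Gaussians is an idea of [FG16].

## 2. Tensor models

### 2.1. Measures and standing assumptions

Fix $D\ge2$, and let $\mu_0$ be the Gaussian probability measure on $(\mathbb C^N)^{\otimes D}$ with density proportional to $e^{-\|T\|^2}$. A $D$-coloured graph $C$ with $2p(C)$ vertices defines an invariant $C(T)$. By Cauchy–Schwarz, $|C(T)|\le\|T\|^{2p(C)}$. The *mirror image* $\bar C$ exchanges black and white vertices and defines the conjugate invariant. A model is given by
$$S^{\rm int}_g(T)=\sum_{j=1}^m g_jN^{-a_j}B_j(T).$$
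In [Pér26] the propagator is $N^{1-D}$ and the interactions carry factors $N^{s_j}$. Rescaling $T$ gives our form, with $a_j=(D-1)p(B_j)-s_j$.

A Feynman graph $G$ is a Wick contraction of copies of the $B_j$, which we call its *nodes*. A *vacuum graph* is a connected Feynman graph with at least one node. If $f(G)$ is the number of faces, the amplitude is $N^{\chi(G)}$ with
$$\chi(G)=f(G)-\sum_{\text{nodes}}a_j .$$
We assume throughout:

* **(A1)** The $B_j$ are connected, and all $a_j\in\frac1q\mathbb Z$ for some integer $q\ge1$.
* **(A2)** There is an involution $j\mapsto\bar\jmath$ with $B_{\bar\jmath}\cong\bar B_j$ and $a_{\bar\jmath}=a_j$.
* **(A3)** $\chi$ is bounded above on vacuum graphs.

The couplings are *real* if $g_{\bar\jmath}=\bar g_j$, so that $S_g^{\rm int}$ is real. The letter $\lambda$ always denotes a vector with $\lambda_j=\lambda_{\bar\jmath}>0$, and $d=\max_j2p(B_j)$. Implicit constants never depend on $N$ or on the number $n$ of nodes.

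The *swap* of two vacuum graphs cuts one propagator in each and reconnects them crosswise. No propagator is a bridge, because any set of nodes has as many black as white vertices. So the swap is connected, and its exponent is the sum of the two exponents minus $D$. By iteration, (A3) forces the *degree*
$$\delta(G)=D-\chi(G)$$
to be non-negative. Degrees add under swaps.

### 2.2. Feynman series

We number the vertices of each $B_j$ and identify graphs that differ by a renaming of the nodes. A vacuum graph with $n$ nodes then has $1\le|\mathrm{Aut}\,G|\le n$. Write $\lambda^G=\prod_{\text{nodes}}\lambda_j$. The formal free energy and moments are
$$F=\sum_{G}\frac{(-g)^GN^{\chi(G)}}{|\mathrm{Aut}\,G|}=\sum_\chi N^\chi F_\chi(g),\qquad \langle C\rangle=\sum_{G\ni C}(-g)^GN^{\chi(G)}=\sum_\chi N^\chi m_\chi(C;g).$$
In the second sum $C$, connected or not, counts as one distinguished node of weight $1$ with $a=0$, and $G$ is connected.

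Sorting graphs by the propagator at a black vertex $x$ of $C$ gives the Schwinger–Dyson equations
$$\langle C\rangle=\sum_{y\in C\text{ white}}N^{\#E(x,y)}\langle C\setminus\{x,y\}\rangle-\sum_jg_jN^{-a_j}\sum_{y\in B_j\text{ white}}\langle C\cup_{x,y}B_j\rangle. \tag{SDE}$$
In both terms $x$ and $y$ are deleted and the broken edges are welded by colour. Here $E(x,y)$ is the set of edges joining $x$ and $y$.

**Definition 2.1.** The vector $\lambda$ is *subcritical* if, for some $\tau>1$, all $F_\chi$ with $0\le\chi\le D$ converge absolutely at $\tau\lambda$. It is *supercritical* if, for some $0<\tau<1$, one of them does not.

Each ray contains at most one point that is neither.

### 2.3. Open graphs and their doubles

An *open graph* $S$ is a set of nodes with a partial Wick contraction. Its uncontracted vertices are its *legs*. Besides closed faces it has *open strands*, which are the alternating paths of colours $0$ and $c$ that join two legs. Put
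$$w(S)=\#\{\text{closed faces}\}+\tfrac12\#\{\text{open strands}\}-\sum_{\text{nodes}}a_j\ \in\tfrac1{2q}\mathbb Z .$$

Let $S,S'$ be connected open graphs with the same non-empty *boundary*. This means that their numbered legs have the same parities and are joined by strands in the same way. Join each leg of $S$ to the corresponding leg of $\bar S'$. Each open strand closes with exactly one other, so by (A2) we get a vacuum graph with
$$\chi(S\cup\bar S')=w(S)+w(S'). \tag{2.1}$$
For $S'=S$ this is the *double* of $S$. In particular $w(S)\le D/2$.

A set of nodes of a vacuum graph $G$ induces an open graph. For a partition of the nodes into $S_1,\dots,S_r$, let $k(\varphi)$ be the number of propagators of a face $\varphi$ that join different parts. It is never $1$. If it is positive, $\varphi$ breaks into $k(\varphi)$ open strands. Hence
$$\chi(G)=\sum_iw(S_i)-\sum_{k(\varphi)>0}\Big(\frac{k(\varphi)}2-1\Big)\le\sum_iw(S_i). \tag{2.2}$$

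## 3. Convergence of all orders in $1/N$

Minors of $G$ refer to the multigraph formed by its nodes and propagators.

### 3.1. Scalar vertices and clique minors

**Definition 3.1.** A *scalar vertex* is a connected open graph $S$ whose legs split into three non-empty groups, with no open strand joining two different groups. It is *marginal* if $w(S)=0$.

Take a connected $3$-coloured graph with $2r$ vertices. Place a scalar vertex $S$ at its white vertices and $\bar S$ at its black ones, and glue the $i$-th groups along the edges of colour $i$. This gives a vacuum graph with
$$\chi=2r\,w(S). \tag{3.1}$$
Since $r$ is arbitrary, every scalar vertex has $w(S)\le0$.

**Lemma 3.2.** *Suppose that there is no marginal scalar vertex. There are constants $c_0,h_0$ such that, for every vacuum graph $G$ of degree $\delta$:*

*(a) if $G$ has a $K_h$ minor, then $h\le c_0(1+\delta)$;*

*(b) $G$ has at most $\delta$ node-disjoint subgraphs with a $K_{h_0}$ minor.*

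*Proof.* (a) Assume $h\ge4$. Enlarge the branch sets to a partition into connected, pairwise adjacent parts $S_1,\dots,S_h$. A non-empty proper union $U$ of parts is connected, and so is its complement. By (2.1) and (2.2), $D/2-\delta\le w(U)\le D/2$. Including the two trivial unions, we have
$$-\delta\le w(U)\le D. \tag{3.2}$$

Put each part into $U$ independently with probability $t$, and let $P(t)$ be the mean of $w(U)$. A face with $k=k(\varphi)>0$ reads as a cyclic word of $k$ parts, with consecutive letters distinct. Let $r$ be its number of different letters. The face contributes $\frac12$ to $w(U)$ for each passage from $U$ to its complement, and it contributes $1$ if it lies in $U$. Therefore
$$P(t)=t\sum_iw(S_i)-\sum_{k(\varphi)>0}\Big(\frac k2t^2-t^r\Big).$$
Using $y-2y^2\le\frac18$ for $y=2^{-r}$, we obtain
$$2D+\delta\ \ge\ 2P(\tfrac14)-P(\tfrac12)=\sum_{k(\varphi)>0}\Big(\frac k{16}-2^{-r}+2\cdot4^{-r}\Big)\ \ge\sum_{k(\varphi)>0}\frac{k-2}{16}.$$
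For $k\ge3$ we have $k\le3(k-2)$. So the faces with $k\ge3$ meet at most $48(2D+\delta)$ parts.

In any other part, each open strand returns to the neighbouring part it came from. Such a part has $h-1\ge3$ neighbours, so it is a scalar vertex and has $w\le-1/(2q)$. Moreover $w$ is additive on the union of these parts, since only faces with $k\in\{0,2\}$ meet it. By (3.2) there are at most $2q\delta$ of them. This proves (a).

(b) Take $h_0>c_0(D+3)$. Given $k\ge1$ such subgraphs, enlarge their minors to a partition into $k$ connected parts. If $k=1$, then (a) gives $\delta>1$. If $k\ge2$, apply (a) to the double of each part. This gives $D-2w(S_i)>D+2$, that is, $w(S_i)<-1$. By (2.2), $k\le\delta$. ∎

### 3.2. Cutting a graph into pieces

We use two results of graph theory, for fixed $h$.

* [NSTW06] There are at most $n!\,e^{O(n)}$ labelled simple graphs on $n$ vertices with no $K_h$ minor.
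* [PRS94] Let $R\ge1$ be an integer. Every graph on $k\ge2$ vertices has a $K_h$ minor with branch sets of radius $O(R\log k)$, or has $O(k/R+R\log k)$ vertices whose removal leaves components of size at most $2k/3$.

In the first alternative, the minor can be pruned to $O(R\log k)$ vertices.

**Lemma 3.3.** *Suppose that there is no marginal scalar vertex. Fix $0<\varepsilon<1$ and put $M=\lceil n^{3\varepsilon/4}\rceil$. For large $n$, every vacuum graph with $n$ nodes and $\delta\le n^{1-\varepsilon}$ has a partition into connected parts of between $M$ and $dM$ nodes, with at most $n^{1-\varepsilon/5}$ propagators between different parts.*

*Proof.* Let $R=\lceil n^{\varepsilon/4}\rceil$. Remove a maximal disjoint family of subgraphs that have a $K_{h_0}$ minor and at most $cR\log n$ nodes, where $c$ is a large constant. By Lemma 3.2(b), this removes $O(\delta R\log n)$ nodes.

Every subgraph of the remainder falls under the second alternative of [PRS94]. Split components repeatedly until all have at most $R^2$ nodes. Splitting a component of size $k>R^2$ costs $O(k\log n/R)$ nodes, and there are $O(\log n)$ rounds. Call the final components, and the removed single nodes, *cells*. Different cells are joined by $O(n^{1-\varepsilon/4}\log^2n)$ propagators in total.

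Choose a spanning tree of $G$ that contains a spanning tree of every cell. A tree of maximal degree at most $d$ with more than $dM$ nodes has an edge with at least $M$ nodes on each side. Deleting such edges repeatedly gives parts of the required size. At most $n/M$ edges are deleted, so at most $n/M$ cells are split. These add at most $dR^2n/M=O(n^{1-\varepsilon/4})$ propagators between parts. ∎

### 3.3. Counting

**Proposition 3.4.** *The following are equivalent: (i) some $\lambda$ is subcritical; (ii) $F_0$ converges absolutely at some $\lambda$; (iii) there is no marginal scalar vertex.*

*Proof.* Clearly (i) implies (ii).

Suppose that (iii) fails. There are at least $(r-1)!$ connected $3$-coloured graphs on $2r$ vertices. By (3.1), each gives a vacuum graph with $\chi=0$ and $O(r)$ nodes. A vacuum graph arises from at most $e^{O(r)}$ of them: it suffices to record the group of each gluing propagator and which nodes lie in copies of $S$. So (ii) fails.

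Under (iii), the graphs with $\delta\le D$ exclude a fixed clique minor, by Lemma 3.2(a). A labelled simple graph on $n$ vertices underlies at most $e^{O(n)}$ labelled Feynman graphs. Now [NSTW06] gives (i). ∎

**Example 3.5.** Let $v_{cc'}(B)$ count the cycles of colours $c,c'$ in $B$, and suppose that
$$a_j\ge\frac1{D-1}\sum_{c<c'}\big(p(B_j)+v_{cc'}(B_j)-2\big).$$
Equality is the enhanced scaling of [CT16, FRV19]. The standard scaling $s_j=D-1$ satisfies the inequality.

For each pair $c<c'$, replace nodes by spheres with $v_{cc'}$ holes, propagators by bands, and faces of colours $c,c'$ by discs. This embeds $G$ in a connected surface, of genus $\gamma_{cc'}$ say. Summing Euler's relations gives $\delta(G)\ge\frac2{D-1}\sum\gamma_{cc'}$. So (A3) holds, and the graphs with $\delta\le D$ exclude a fixed clique minor. As above, subcritical couplings exist.

Let $\mathcal N(n,\delta)$ be the sum of $\lambda^G$ over vacuum graphs with $n$ nodes and degree at most $\delta$. Trivially $\mathcal N(n,\infty)\le(2n)^{O(n)}$.

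**Theorem 3.6.** *If the $F_\chi$ with $0\le\chi\le D$ converge absolutely at $\lambda$, then $\mathcal N(n,n^{1-\varepsilon})\le e^{o(n)}$ for every $0<\varepsilon<1$.*

*Proof.* By hypothesis $\mathcal N(n,D)=O(n)$. By Proposition 3.4 there is no marginal scalar vertex.

Consider the connected open graphs with $k\le n$ nodes and $\ell\ge1$ numbered legs whose doubles have degree at most $\delta'$. We claim that their total weight is at most
$$n^{O(\ell)}\,\mathcal N(2k,\delta')^{1/2}. \tag{3.3}$$
There are $n^{O(\ell)}$ possible boundaries, so we may fix one. By (2.1), a pair $S,S'$ with this boundary gives a vacuum graph $S\cup\bar S'$ of degree at most $\delta'$ and weight $\lambda^S\lambda^{S'}$. The pair is recovered from this graph by listing the legs of $S$, which can be done in $n^{O(\ell)}$ ways. This bounds the square of the total weight and proves (3.3).

Now partition a graph counted by $\mathcal N(n,n^{1-\varepsilon})$ as in Lemma 3.3, into parts $S_1,\dots,S_r$ of sizes $k_i$. Since $r\ge n/(dM)$, we have $\delta=o(r)$. Let $\delta_i=D-2w(S_i)\ge0$ be the degree of the double of $S_i$. By (2.2),
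$$\sum_i\delta_i\le Dr+2\delta=(D+o(1))r. \tag{3.4}$$
We distinguish three types of parts.

* *Type I: $\delta_i\le D$.* All other parts have $\delta_i\ge D+1/q$. By (3.4), a fraction at least $1/(qD+1)-o(1)$ of the parts has type I. These contain at least $\kappa n$ nodes, where $\kappa=1/(2d(qD+1))$.
* *Type II: $D<\delta_i\le(2k_i)^{1-\varepsilon}$.*
* *Type III: the remaining parts.* By (3.4), they contain $O(n/M^{1-\varepsilon})=o(n/\log n)$ nodes.

The graph is determined by its parts and by the matching of their legs. There are at most $2n^{1-\varepsilon/5}$ legs in total. So the sizes, types and leg numbers of the parts, the matching, and the factors $n^{O(\ell)}$ in (3.3) together cost $e^{o(n)}$. Types I and III also contribute $e^{o(n)}$, by the hypothesis and by the trivial bound respectively.

Put $x_n=\frac1n\log^+\mathcal N(n,n^{1-\varepsilon})$. Type II parts contain at most $(1-\kappa)n$ nodes, so (3.3) gives
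$$x_n\le o(1)+(1-\kappa)\max_{2M\le k\le2dM}x_k .$$
Since $2dM<n$ for large $n$, the sequence is bounded by induction. Since $M\to\infty$, we get $\limsup x_n\le(1-\kappa)\limsup x_n$. Thus $x_n\to0$. ∎

### 3.4. Bounds at finite $N$

From now on,
$$L=\log N,\qquad n_0=\lceil L^6\rceil,\qquad H=e^{L^5}.$$
For a formal series $A$, let $[A]_n$ be its part of degree $n$ in the couplings, and let $[A]_n^+$ be the value of that part at $g=-\lambda$.

**Corollary 3.7.** *Let $\lambda$ be subcritical and $N$ large.*

*(a) We have $\sum_{n\le L^{13}}n[F]_n^+=O(N^D)$. Also $\sum_{n\le L^{13}}[\langle C\rangle]^+_n\le N^{3Dp(C)}$ whenever $1\le p(C)\le L^5$.*

*(b) All $F_\chi$ and $m_\chi(C;\cdot)$ converge absolutely at $\lambda$. For fixed $C$ and $\chi_0$, uniformly in $|g_j|\le\lambda_j$,*
$$\sum_{n\le n_0}[\langle C\rangle]_n=\sum_{\chi>\chi_0}N^\chi m_\chi(C;g)+O(N^{\chi_0}),$$
*and likewise for $F$.*

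*Proof.* Choose $\tau>1$ with $\tau\lambda$ subcritical, take $\varepsilon=1/26$, and fix $\delta_0\ge0$. Apply Theorem 3.6 slightly beyond $\tau\lambda$. It shows that the vacuum graphs with $\delta\le\max(n^{1-\varepsilon},2\delta_0)$ have finite total weight $\sum(\tau\lambda)^G$.

Any other vacuum graph with $n\le L^{13}$ has $N^{-\delta}\le N^{-\delta_0}e^{-n\sqrt L/2}$. This beats the trivial count $e^{O(n\log L)}$. Hence
$$\sum_{n\le L^{13},\ \delta(G)\ge\delta_0}(\tau\lambda)^GN^{-\delta(G)}=O(N^{-\delta_0}). \tag{3.5}$$
The tail $n>n_0$ of each $F_\chi$ is $O(\tau^{-n_0})$. This proves the claims on $F$.

Now let $G\ni C$ have $n\ge1$ further nodes, and put $p=p(C)$. Delete $C$, which destroys at most $Dp$ faces and leaves at most $p$ components. Pair the loose legs within each component, and join the components by swaps. This gives a vacuum graph $G'$ of the same weight with
$$\chi(G)\le2Dp-\delta(G').$$
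Only $O(p)$ propagators were changed, so each $G'$ has at most $(dn+p)^{O(p)}$ preimages.

In the range of (a), this multiplicity is at most $N^p$. The graphs with $n=0$ contribute at most $p!\,N^{Dp}$. So (3.5) with $\delta_0=0$ gives (a).

For fixed $C$ the multiplicity is absorbed by $\tau^{n/2}$. So each $m_\chi$ converges, with a geometric tail. Take $\delta_0\ge2Dp-\chi_0$. Among the graphs with $\chi(G)\le\chi_0$, those with $\delta(G')<\delta_0$ have finite total weight, and the others are controlled by (3.5). This gives (b). ∎

## 4. Construction of the measure

### 4.1. The small-field set

Write $z=-g$ and $W=-S_g^{\rm int}$, and conjugate formal series by the rule $\bar z_j=z_{\bar\jmath}$. Let $\beta_t$ be Brownian motion in $(\mathbb C^N)^{\otimes D}$, normalized by $\beta_1\sim\mu_0$. Its generator is $\Delta=\partial\cdot\bar\partial$. We write $\mathbf P$ and $\mathbf E$ for probability and expectation with respect to $\beta$.

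The formal effective potential is
$$\Phi_t(x)=\log\mathbf E\,e^{W(x+\beta_{1-t})}=\sum_{|\alpha|\ge1}z^\alpha\Phi_t^\alpha(x),\qquad0\le t\le1 .$$
By Wick's theorem, $\Phi^\alpha_t$ is a sum over connected open graphs. It is therefore a polynomial in $x,\bar x,1-t$ with non-negative coefficients, of degree at most $d|\alpha|$ in $(x,\bar x)$. By (A2), $\Phi$ is real. The heat equation for $e^\Phi$ gives
$$(\partial_t+\Delta)\Phi+\partial\Phi\cdot\bar\partial\Phi=0,\qquad\Phi_1=W,\qquad\Phi_0(0)=F. \tag{4.1}$$

Given $\lambda$, define
$$\Lambda_t(x)=\sum_{1\le|\alpha|\le n_0}\lambda^{2\alpha}\|\bar\partial\Phi_t^\alpha(x)\|^2,\qquad \hat\Lambda(T)=\int_0^1\!\!\int\Lambda_t\big(tT+\sqrt{t(1-t)}\,\xi\big)\,d\mu_0(\xi)\,dt .$$
Thus $\hat\Lambda(T)$ is the mean of $\int_0^1\Lambda_t(\beta_t)dt$ given $\beta_1=T$. It is an invariant polynomial with non-negative coefficients. The small-field sets are
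$$\Omega(h)=\{T:\ \|T\|^2\le N^{4D},\ \hat\Lambda(T)\le h\}.$$
They are compact, $\mathrm U(N)^D$-invariant and independent of $g$.

**Theorem 4.1.** *Assume (A1)–(A3), let $\lambda$ be subcritical, and let $0<\theta<1$. Let $\Omega$ be any Borel set with $\Omega(H^{1/2})\subset\Omega\subset\Omega(H^{3/2})$. For real $g$ with $|g_j|\le\theta\lambda_j$, let $\mathbb E$ denote expectation under the probability measure*
$$d\mu_{N,g}=\mathcal Z^{-1}\mathbf 1_\Omega\,e^{-S_g^{\rm int}}d\mu_0 .$$
*For large $N$, uniformly in $g$ and $\Omega$, the following hold.*

*(a) $\big|\log\mathcal Z-\sum_{n\le n_0}[F]_n\big|\le H^{-1/5}$, and $\big|\mathbb E[C]-\sum_{n\le n_0}[\langle C\rangle]_n\big|\le H^{-1/5}$ whenever $p(C)\le L^2$.*

*(b) For fixed $C$ and $\chi_0$,*
$$\log\mathcal Z=\sum_{\chi>\chi_0}N^\chi F_\chi(g)+O(N^{\chi_0}),\qquad\mathbb E[C]=\sum_{\chi>\chi_0}N^\chi m_\chi(C;g)+O(N^{\chi_0}).$$

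*(c) Every equation (SDE) that involves only graphs with $p\le L^2$ holds for $\mathbb E$ with error at most $e^{-L^4}$.*

We shall build a polynomial in the Brownian path whose moments are the truncated Feynman series, and then identify its law.

### 4.2. The formal flow

Define a formal series $X_t=\sum z^\alpha X_t^\alpha$ recursively by
$$X_t=\beta_t+\int_0^t\bar\partial\Phi_s(X_s)\,ds .$$
Each entry of $X_t^\alpha$ is built from entries of $\beta$ and $\bar\beta$ by sums, products and time integrals with non-negative weights. Call such expressions *positive*. They have all moments, and their expectations are non-negative by Wick's theorem.

**Lemma 4.2.** *For every polynomial $P$ in $x,\bar x$, the following identities of formal series hold:*
$$\mathbf E P(X_t)=e^{-F}\,\mathbf E\big[P(\beta_t)e^{W(\beta_1)}\big], \tag{4.2}$$
$$\int_0^1\mathbf E\,(\partial\Phi_t\cdot\bar\partial\Phi_t)(X_t)\,dt=\sum_n(n-1)[F]_n. \tag{4.3}$$

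*Proof.* Itô's formula applies to $X$ coefficient by coefficient, with the operator
$$\mathcal L=\partial_s+\Delta+\bar\partial\Phi\cdot\partial+\partial\Phi\cdot\bar\partial .$$
All integrands are polynomial, so the stochastic integrals have mean zero.

For $s\le t$ put $Q_s(x)=e^{-\Phi_s(x)}\,\mathbf E[(Pe^{\Phi_t})(x+\beta_{t-s})]$. Then $\mathcal LQ=0$ and $Q_t=P$. Hence $\mathbf EP(X_t)=Q_0(0)$, which is (4.2).

By (4.1), $\mathcal L\Phi=\partial\Phi\cdot\bar\partial\Phi$. So the left side of (4.3) equals $\mathbf EW(X_1)-F$. By (4.2), $\mathbf EW(X_1)=\sum_jz_j\partial F/\partial z_j=\sum_nn[F]_n$. ∎

### 4.3. Truncation

Give $z$ the numerical value $-g$, with $g$ as in Theorem 4.1. Let $Y$, $\tilde\Phi$, $\tilde F$ be the truncations of $X$, $\Phi$, $F$ to degree at most $n_0$, and put $b_t=\bar\partial\tilde\Phi_t$. Then
$$dY_t=v_t\,dt+d\beta_t,\qquad v_t=b_t(Y_t)-\rho_t ,$$
where $\rho_t$ collects the terms of $b_t(Y_t)$ of degree greater than $n_0$ in $z$.

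**Lemma 4.3.** *For large $N$, and for $1\le p=p(C)\le L^5$,*
$$\mathbf E\int_0^1\Lambda_t(Y_t)\,dt+\mathbf E\hat\Lambda(Y_1)=O(N^D),\qquad\mathbf E\int_0^1\|\rho_t\|^2dt=O(\theta^{2n_0}N^D),$$
$$\mathbf E\|Y_1\|^{2p}\le N^{3Dp},\qquad\Big|\mathbf EC(Y_1)-\sum_{n\le n_0}[\langle C\rangle]_n\Big|\le\theta^{n_0}N^{3Dp}.$$

*Proof.* Expand each quantity into monomials in $z$ times positive expressions. Replacing $z$ by $\lambda$ gives an upper bound. So does adding further positive terms.

After this replacement, the terms of $\Lambda_t(Y_t)$ form a subset of the terms of $(\partial\Phi_t\cdot\bar\partial\Phi_t)(X_t)$ at $z=\lambda$. Their degrees are at most $2n_0+2dn_0^2\le L^{13}$. So (4.3) and Corollary 3.7(a) give the first bound.

The terms of $\|\rho_t\|^2$ also form such a subset. They have degree greater than $2n_0$, which gives the factor $\theta^{2n_0}$.

By (4.2) and conditioning on $\beta_1$, the summand of $\hat\Lambda(X_1)$ with index $\alpha$ has the same formal expectation as that of $\int\Lambda_t(X_t)dt$. Hence the same bound holds for $\hat\Lambda(Y_1)$.

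Finally, the terms of $C(Y_1)$ are terms of $C(X_1)$ of degree at most $2pn_0\le L^{13}$. They include all terms of degree at most $n_0$. Since $\mathbf EC(X_1)=\langle C\rangle$, Corollary 3.7(a) gives the last bound. The choice $C=\|T\|^{2p}$ gives the bound on $\mathbf E\|Y_1\|^{2p}$. ∎

### 4.4. Proof of Theorem 4.1

Note that $\theta^{n_0}$ is smaller than any fixed power of $1/H$.

*Step 1: a pathwise identity.* By (4.1),
$$r_t:=(\partial_t+\Delta)\tilde\Phi_t+\|b_t\|^2=\sum_{|\alpha|,|\alpha'|\le n_0<|\alpha|+|\alpha'|}z^{\alpha+\alpha'}\,\partial\Phi_t^\alpha\cdot\bar\partial\Phi_t^{\alpha'} .$$
Cauchy–Schwarz gives $|r_t|\le\theta^{n_0}(n_0+1)^m\Lambda_t$ and $\|b_t\|^2\le(n_0+1)^m\Lambda_t$.

For $\omega=\beta$ or $\omega=Y$, Itô's formula for the real function $\tilde\Phi$ yields
$$\mathcal E(\omega):=2\,\mathrm{Re}\int_0^1\overline{b_t(\omega_t)}\cdot d\omega_t-\int_0^1\|b_t(\omega_t)\|^2dt=W(\omega_1)-\tilde F-\int_0^1r_t(\omega_t)\,dt. \tag{4.4}$$
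Let $\mathcal G$ be the set of paths with $\int_0^1\Lambda_t(\omega_t)dt\le H^2$. On $\mathcal G$, the last integral in (4.4) is $O(1/H)$.

Define a measure on paths by
$$\mathbf Q(E)=\mathbf E\big[e^{W(\beta_1)-\tilde F};\ \beta\in E\cap\mathcal G\big].$$
The variable $e^{\mathcal E(\beta)}$ is the final value of a positive local martingale starting at $1$, so its mean is at most $1$. Thus $\mathbf Q$ has total mass at most $1+O(1/H)$.

*Step 2: the law of $Y$ is close to $\mathbf Q$.* Let $\sigma$ be the first time at which $\int_0^t\Lambda_s(Y_s)ds$ exceeds $H^2$ or $\int_0^t\|\rho_s\|^2ds$ exceeds $H^{-3}$. Put $\sigma=1$ if neither happens. Then $\int_0^\sigma\|v_t\|^2dt$ has a deterministic bound, so Girsanov's theorem applies. With
$$J=2\,\mathrm{Re}\int_0^\sigma\bar v_t\cdot d\beta_t+\int_0^\sigma\|v_t\|^2dt,$$
the process $Y'_t=\beta_t+\int_0^{t\wedge\sigma}v_s\,ds$ is a Brownian motion under $e^{-J}\mathbf P$.

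Let $A$ be the event that neither threshold is exceeded and $|\int_0^\sigma\bar\rho_t\cdot d\beta_t|\le1/H$. Lemma 4.3, Markov's inequality and Itô's isometry give $\mathbf P(A)=1-O(1/H)$. On $A$ we have $Y=Y'\in\mathcal G$. Substituting $b_t(Y_t)=v_t+\rho_t$ into the definition of $\mathcal E$ gives, on $A$,
$$\mathcal E(Y)=J+2\,\mathrm{Re}\int_0^1\bar\rho_t\cdot d\beta_t-\int_0^1\|\rho_t\|^2dt .$$
So $J=W(Y_1')-\tilde F+O(1/H)$ on $A$. For every Borel set $E$ of paths, it follows that
$$\mathbf P(Y\in E)\le e^{O(1/H)}\mathbf Q(E)+O(1/H).$$
Apply this also to the complement of $E$, and use the mass bound of Step 1. We obtain
$$\sup_E|\mathbf P(Y\in E)-\mathbf Q(E)|=O(1/H). \tag{4.5}$$

*Step 3: the endpoint.* For $T\in\Omega$, Markov's inequality gives
$$\mathbf P(\beta\notin\mathcal G\mid\beta_1=T)\le\hat\Lambda(T)/H^2\le H^{-1/2}.$$
So for Borel $E\subset\Omega$, the quantity $\mathbf Q(\omega_1\in E)$ lies between $1-H^{-1/2}$ and $1$ times $\int_Ee^{W-\tilde F}d\mu_0$. By (4.5),
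$$\int_Ee^{W-\tilde F}d\mu_0=\mathbf P(Y_1\in E)+O(H^{-1/2}).$$
Lemma 4.3, with $p=\lceil L^4\rceil$, gives $\mathbf P(Y_1\notin\Omega)=O(N^DH^{-1/2})$. Hence $\log\mathcal Z=\tilde F+O(N^DH^{-1/2})$. Also $\mu_{N,g}$ is within $O(N^DH^{-1/2})$ of the law of $Y_1$ in total variation.

*Step 4: moments.* Let $p=p(C)\le L^2$. On $\Omega$ we have $|C|\le N^{4Dp}=e^{O(L^3)}$. Moreover,
$$\mathbf E\big[|C(Y_1)|;\,Y_1\notin\Omega\big]\le\big(\mathbf E\|Y_1\|^{4p}\big)^{1/2}\,\mathbf P(Y_1\notin\Omega)^{1/2}\le e^{O(L^3)}H^{-1/4}.$$
With Lemma 4.3 this proves (a). Corollary 3.7(b) then gives (b).

The truncated series satisfy (SDE) up to the terms of degree $n_0+1$, whose size is at most $\theta^{n_0}e^{O(L^3)}$. The coefficients of (SDE) have total size $N^{O(1)}$. So (a) implies (c). ∎

The law of $Y_1$ depends on neither $\Omega$ nor $\lambda$. Different admissible cut-offs therefore give the same measure, up to a superpolynomially small error in total variation.

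## 5. Consequences for the tensor bootstrap

### 5.1. Positivity and melonic moments

In the next two corollaries, $g$ and $\mathbb E$ are as in Theorem 4.1. Let $O_1,\dots,O_k$ be tensors with the same free indices, obtained from invariants by deleting vertices or cutting edges. Each $\bar O_a\cdot O_b$ is an invariant times a power of $N$. Let $q_a$ be the largest exponent in the formal series $\langle\bar O_a\cdot O_a\rangle$.

**Corollary 5.1.** *The coefficients of $N^{(q_a+q_b)/2}$ in the series $\langle\bar O_a\cdot O_b\rangle$ converge at $g$ and form a positive semidefinite matrix.*

*Proof.* The matrix $N^{-(q_a+q_b)/2}\,\mathbb E[\bar O_a\cdot O_b]$ is positive semidefinite. Its diagonal is bounded by Theorem 4.1(b), so all its entries are bounded. By the same expansion, they tend to the stated coefficients. ∎

The redundancy of melonic moments found in [Pér26] becomes a law of large numbers.

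**Corollary 5.2.** *Let $D\ge3$ and $m_2=\lim N^{-D}\,\mathbb E\|T\|^2$. If $C$ is connected and melonic with $2p$ vertices, then*
$$\mathbb E\,\big|N^{-1-(D-1)p}\,C(T)-m_2^{\,p}\big|^2\longrightarrow0 .$$

*Proof.* Under (A3), [Smi26, Thm. 1.5] states that the normalized moment of a product of connected melonic graphs, with $2p'$ vertices in total, tends coefficientwise to $m_2^{p'}$. By Theorem 4.1(b), the same holds for $\mathbb E$. Apply this to $C$ and to $C\bar C$. ∎

### 5.2. The bootstrap detects the critical surface

Let $g=-\lambda$, so that all Feynman graphs have positive weight. The problem $\mathsf B_N(\lambda)$ asks for real numbers $\mathsf m(C)$, for $p(C)\le L^2$ and with $\mathsf m(\emptyset)=1$, such that:

1. the equations (SDE) among these numbers hold with error at most $e^{-L^4}$;
2. $\mathsf m(C)\ge-e^{-L^4}$ for every $C$;
3. the linear extension of $\mathsf m$ is non-negative on every real combination that is a non-negative function of $T$.

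Condition 3 contains all Gram constraints at this level.

**Theorem 5.3.** *Assume (A1)–(A3).*

*(a) If $\lambda$ is subcritical, then for all large $N$ the problem $\mathsf B_N(\lambda)$ has a solution with $\mathsf m(\|T\|^2)=O(N^D)$.*

*(b) If $\lambda$ is supercritical, there is $c>0$ such that, for infinitely many $N$, conditions 1 and 2 force $\mathsf m(\|T\|^2)\ge N^{c\log N}$.*

*Proof.* (a) Apply Theorem 4.1 with a slightly larger subcritical multiple of $\lambda$, and put $\mathsf m(C)=\mathrm{Re}\,\mathbb E[C]$. Condition 2 follows from part (a) of that theorem, since the truncated series is non-negative. The graphs of $\langle\|T\|^2\rangle$ are vacuum graphs with a marked propagator, apart from the term $N^D$. So their exponents are at most $D$.

(b) Start from $\|T\|^2$, and substitute (SDE) into every non-constant term $k=\lfloor L^2/d\rfloor$ times. All graphs that occur have $p\le1+kd/2\le L^2$.

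Each substitution draws one propagator. So the constant terms produced are the weighted amplitudes of the graphs of $\langle\|T\|^2\rangle$ with at most $k$ propagators, each taken once. All coefficients are non-negative, and their sum is at most $N^{O(k)}=e^{O(L^3)}$. By conditions 1 and 2, the errors and the unfinished terms contribute at least $-1$ for large $N$. Hence, for $1\le n\le k/d$ and $\chi\ge0$,
$$\mathsf m(\|T\|^2)+1\ge[\langle\|T\|^2\rangle]_n^+\ge[F]_n^+\ge[F_\chi]_n^+ .$$
By supercriticality, there are $\chi\ge0$ and $c'>0$ with $[F_\chi]_n^+\ge e^{c'n}$ for infinitely many $n$. For each such large $n$, take the least $N$ with $k\ge dn$. Then $L^2\le2d^2n$, and the claim follows. ∎

## 6. The $K_{3,3}$ model

Here $D=3$ and $a=3$, which is the scaling $s=3$ of [Pér26]. The graph $K_{3,3}$ is its own mirror image, and Example 3.5 gives (A3). To locate the critical point, we must show that no subleading order becomes singular before $F_3$.

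Label the white and the black vertices of a node by $\mathbb Z_3$. Colour $c$ joins white $i$ to black $\sigma_c(i)=i+c$, so the $\sigma_c$ are the even permutations. Orient each propagator from white to black. At a node, each incoming leg is joined to each outgoing leg by exactly one strand. If $|\varphi|$ is the number of propagators in a face, then $\sum|\varphi|=9n$ and $\delta=3+3n-f$. Therefore
$$\sum_\varphi(|\varphi|-3)=3\delta-9. \tag{6.1}$$
Call a vacuum graph *prime* if no set of nodes is attached to the rest by exactly two propagators.

**Lemma 6.1.** *A vacuum graph of degree $\delta>0$ can be turned into one of smaller degree, on the same nodes, by changing $O_\delta(1)$ propagators. A prime graph of degree $0$ has at most two nodes.*

*Proof.* Every vacuum graph is built from prime graphs by swaps, and degrees add. A rewiring of one factor lifts to the whole graph, if each two-point insertion stays on the propagator leaving the same white vertex. So let $G$ be prime. A single node contracted by an odd permutation has degree $0$, so graphs of degree $0$ exist in every size. We may therefore assume $n\ge3$.

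*Deleting a node.* For a node $v$ and $\pi\in S_3$, let $G_\pi$ be obtained by deleting $v$ and joining its legs according to $\pi$. Let $\kappa$ be the number of components of $G_\pi$, and $\delta(G_\pi)$ the sum of their degrees. A node-free circle counts as a component with three faces and degree $0$. With $O(1)$ further changes we can restore $v$ as a one-node graph of degree $0$ and reconnect everything by swaps. So it suffices to lower the total degree.

Suppose the colour-$c$ strand leaving $v$ at white $i$ first returns to $v$ at black $\nu_c(i)$. Counting cycles of permutations, the gain is
$$\delta(G)-\delta(G_\pi)=6-3\kappa+\sum_c\big[\mathrm{cyc}(\nu_c\pi^{-1})-\mathrm{cyc}(\nu_c\sigma_c^{-1})\big].$$
The *branches* at $v$ are the components of $G-v$ and the loops at $v$. Each takes equally many incoming and outgoing legs. In any vacuum graph there are three cases.

* *One branch.* Then $\kappa=1$. The mean of $\sum_c\mathrm{cyc}(\nu_c\pi^{-1})$ over $\pi$ is $11/2$, so its maximum is at least $6$. Some gain is positive unless $\nu_c=\sigma_c$ for all $c$. In that case we call $v$ *regular*. Then no face visits $v$ twice, and every odd $\pi$ has gain $0$.
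* *Two branches.* Two permutations respect the branches, an even one $\sigma_{c_*}$ and an odd one $\pi$. Each $\nu_c$ is one of these. For this $\pi$ we have $\kappa=2$. The bracket equals $1$ for $c\neq c_*$ and is at least $-1$ for $c=c_*$. So the gain is positive.
* *Three branches.* All $\nu_c$ equal one permutation $\pi$. Its gain is $0$ or $1$.

We may now assume that no sequence of at most two deletions lowers the degree. This is automatic if $\delta=0$. Since $G$ is prime, all its nodes are then regular. In particular $G$ has no loops, and any two opposite propagators between two nodes form a face of length two.

*Faces of length two.* Let such a face join $u$ and $v$. Delete $v$ using the odd $\pi$ that turns this face into a loop at $u$. The gain is $0$, so $u$ must now have three branches. Each of the two other branches contains one of the two other new propagators. Otherwise it would already be a branch at $u$ in $G$. Let $A_1,A_2$ be their node sets. By primality, a non-empty $A_i$ is connected in $G$, and is attached by two propagators to $u$ and by two to $v$.

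Both sets are non-empty. Indeed, suppose $A_2=\emptyset$. Then $u$ and $v$ are joined by four propagators, and $\pi$ joins the two legs of $v$ that lead to $A_1$. Another odd permutation $\pi'$ also creates a loop at $u$. Distinct odd permutations share no pair, so in $G_{\pi'}$ the other four legs of $u$ all lead to $A_1$. Then $u$ has two branches, contrary to our assumption.

Call $A_1,A_2$ the *sides* of the face. Deleting $u$ as well closes each side $A$, by two new propagators, into a vacuum graph $G_A$. We have $\delta(G_{A_1})+\delta(G_{A_2})\le\delta$.

Choose a side $A$ of minimal size, over all faces of length two. No such face has a node in $A$. If one did, the opposite side and the remaining nodes among $u,v$ would lie in one of its sides, and its other side would be a proper subset of $A$. Consequently $G_A$ has no loops. Its faces have length at least three, except for at most six that use a new propagator. By (6.1), $\delta(G_A)\ge1$.

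Put $G^*=G_A$, or $G^*=G$ if $G$ has no face of length two. In both cases (6.1) gives $1\le\delta(G^*)\le\delta$. This proves the claim about degree $0$. It also follows from (6.1) that the non-triangular faces of $G^*$ have total length $O(\delta)$.

*The size of $G^*$.* Suppose that a node $v$ and all its neighbours lie only on triangular faces. Write $\mathrm{In}$ and $\mathrm{Out}$ for the sets of in- and out-neighbours. If a propagator $x\to y$ lies only on triangles, then $\mathrm{Out}(y)=\mathrm{In}(x)$. Apply this to the propagators leaving the nodes of a triangle $v\to u\to x\to v$. It shows that $\mathrm{Out}(v)\cup\mathrm{Out}(u)\cup\mathrm{Out}(x)$ is closed under outgoing propagators. In- and out-degrees are equal, so this set of at most nine nodes is all of $G^*$.

Hence $G^*$ has $O(\delta)$ nodes in every case. Rewiring it into a graph of degree $0$ lowers the total degree. ∎

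**Theorem 6.2.** *In the $K_{3,3}$ model, $\lambda$ is subcritical if and only if $\lambda<g_c$, and supercritical if and only if $\lambda>g_c$. For real $|g|<g_c$, the measures of Theorem 4.1 satisfy*
$$N^{-3}\,\mathbb E\|T\|^2\to m_2,\qquad N^{-6}\,\mathbb E[K_{3,3}]\to3m_2^3-3g\,m_2^6,$$
*where $m_2$ is the power series solution of $m_2=1-9g\,m_2^3+9g^2m_2^6$.*

*Proof.* By Lemma 6.1, $\mathcal N(n,\delta)\le(2n)^{O_\delta(1)}\mathcal N(n,0)$. So no $F_\chi$ has a smaller radius of convergence than $F_3$, whose radius is that of $m_2$.

The prime graphs of degree $0$ are the three odd contractions of one node and the three contractions of two nodes by a mirror isomorphism, as found in [BLR17]. Inserting full two-point functions in their propagators gives the leading moment $3m_2^3-3gm_2^6$ of $K_{3,3}$. Equation (SDE) for $\|T\|^2$ then gives the equation for $m_2$.

With $y=-3gm_2^3$, it reads $m_2=1+3y+y^2$, so $y=-3g(1+3y+y^2)^3$. By Lagrange inversion, the radius of convergence in $g$ is the maximum of $y/[3(1+3y+y^2)^3]$ over $y>0$. It is attained where $5y^2+6y=1$, that is, at $y_c$. ∎

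## 7. Conclusion

Under (A1)–(A3), the Feynman series of a tensor model at real subcritical couplings describes an actual random tensor, to all orders in $1/N$. No valid positivity constraint can therefore exclude this solution. For the counting sign, the bootstrap with non-negative moments has its threshold exactly at the critical surface.

Several questions remain open. We have not shown that the bootstrap solution is unique, or that the unrestricted Gibbs measure of a stable model concentrates on $\Omega$. We say nothing on the critical surface itself. For other signs of the couplings, the solution may continue beyond the domain of absolute convergence.

The proofs rest on mirror images and on non-negative Wick contractions. We expect them to carry over to $\mathrm O(N)$ tensors and Hermitian multi-matrix models, but have not treated those ensembles here.

## Table of notation

| Symbol | Meaning |
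|---|---|
| $\chi(G)$, $\delta(G)$ | exponent of $N$, and degree $D-\chi(G)$ |
| $F_\chi$, $m_\chi(C;g)$ | coefficients of $N^\chi$ in $F$ and $\langle C\rangle$ |
| $w(S)$ | half the exponent of the double of $S$ |
| $\mathcal N(n,\delta)$ | weight of vacuum graphs with $n$ nodes and degree at most $\delta$ |
| $L$, $n_0$, $H$ | $\log N$, $\lceil L^6\rceil$, $e^{L^5}$ |
| $\langle\cdot\rangle$, $\mathbb E$, $\mathbf E$ | formal, cut-off Gibbs, and Brownian expectations |
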